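# Reversing Concept Drift without Causal Discovery – How Many Experiments Does It Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal explanation of concept drift tells an operator which features to control in order to restore an earlier distribution. The existing method reads these features off a learned causal graph, and so requires faithfulness and the absence of hidden confounders. We determine the cost of the task when both assumptions are dropped. Suppose the drift originates in $s$ of the $d$ discrete features of an otherwise arbitrary acyclic system. We prove that $d^{\lfloor s/2\rfloor}$ experimental runs are necessary and sufficient, up to logarithms and factors independent of $d$. The cost falls to nearly linear if the origin of the drift is unconfounded or if the present distribution overlaps the past one, and this is tight as well. Under a positivity condition on the past data, alternating feature relevance analysis with corrective action needs only logarithmically many runs.

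**Keywords:** Concept Drift · Drift-Reversing Interventions · Hidden Confounding · Experimental Design · Feature Relevance

## 1 Introduction

Production lines, water networks and other monitored systems change over time. Detecting the resulting concept drift [3] and describing it [5] are only intermediate goals, since the operator ultimately has to decide what to do. Komnick et al. [11] gave this decision a formal target. A *drift-reversing intervention* controls some of the features so that the whole system follows its earlier distribution again. They showed that the children of the time node and their ancestors suffice, and they find this set by causal discovery.

That route requires a faithful model without hidden confounders, and it comes with no finite-sample guarantee. It also solves a larger problem than necessary, because the operator needs a working intervention and may have no use for the graph.

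In this work, we ask how expensive drift reversal itself is when the operator may experiment on the present system. For drift originating in $s\ge2$ of $d$ features, the number of runs depends on $d$ as follows, where $\tilde\Theta$ hides logarithms.

| Additional assumption | Runs | Result |
|---|---|---|
| None | $\tilde\Theta(d^{\lfloor s/2\rfloor})$ | Theorems 1 and 2 |
| Unconfounded origin, or bounded density ratio | $\tilde\Theta(d)$ | Theorem 3 |
| Low-dimensional past marginals bounded below | $O(\log d)$ | Theorem 4 |
| Known causal order, conditional interventions | $O(\log d)$ | Theorem 5 |

No row assumes faithfulness, bounded degree or a minimal effect size. Every upper bound restores the joint distribution of all $d$ features in total variation.

We first recall concept drift (Section 2), discuss related work (Section 3) and introduce the causal notions we need (Section 4). Section 5 presents the results and Section 6 concludes. The contribution is theoretical, and all proofs are in Appendix A.

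## Notation

The feature set $\mathcal F$ has $d\ge2$ elements, each taking values in a finite set $\Sigma$ of size $q\ge2$. For $S\subseteq\mathcal F$, we write $x_S$ for a projection and $\mu_S$ for a marginal. We set $\|\mu-\nu\|=\frac12\sum_x|\mu(x)-\nu(x)|$ and write $\mu\approx_\eta\nu$ if this is at most $\eta$. For a Markov kernel $L$, the law $\mu\otimes L$ has mass $\mu(x)L(y\mid x)$ at $(x,y)$. Constants in $O(\cdot)$ are absolute in all formal statements.

## 2 Concept Drift

A data stream is described by distributions $\mathcal D_t$ indexed by time. It has drift if these differ or, equivalently, if data and time are dependent [4]. An operator who reverses drift is concerned with two of these distributions. The *past* distribution $P=\mathcal D_0$ is available only through records. The *present* distribution $Q=\mathcal D_1$ belongs to a system that can still be manipulated.

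## 3 Related Work

Model-based drift explanations analyse a model that predicts time from data [5], for instance through feature relevance [6, 8]. Komnick et al. [11] introduced drift-reversing interventions and a conditional variant. They asked whether feature relevance could reduce the amount of data these require. Related methods attribute a change to the mechanisms of a given graph [2], estimate unknown intervention targets under identifiability assumptions [7, 16], or optimise an intervention inside a fitted causal model [14].

Closest to our question is the causal matching problem of Zhang, Squires and Uhler [17]. They match a target mean by shift interventions and show that this can be cheaper than identifying the graph. Their bounds assume no confounders, a known Markov equivalence class and exact measurements. They name full distributions, confounders and sampling noise as open directions. We treat all three, using hard interventions.

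Acharya et al. [1] give finite-sample guarantees for learning and testing causal models with bounded in-degree and small confounded components. Mazaheri, Zhang and Uhler [12] weaken faithfulness by means of hard interventions, in the absence of confounders. Without structural restrictions, tasks on unknown causal models can be exponentially hard [10].

We borrow four ideas from this literature:

- random interventions that cover all small configurations [1, 9];
- detecting confounding by comparing intervention with observation [9];
- examining the earliest affected feature, whose response cannot be masked [12, 17];
- the factorisation over independent groups of noise variables [15].

To our knowledge, neither the bounds below nor the procedures attaining them have appeared before.

## 4 Computational Causality

We use structural causal models [13] with unrestricted hidden confounding.

**Definition 1 (System).** A *system* consists of a directed acyclic graph on $\mathcal F$, an unobserved random variable $U$, and equations $X_v=g_v(X_{\mathrm{pa}(v)},U)$. An *intervention* is a vector $j\in(\Sigma\cup\{*\})^{\mathcal F}$. It *clamps* each feature $v$ with $j_v\ne*$, replacing its equation by $X_v=j_v$.

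The past and the present are two systems on a common graph. We write $Q^j$ for the law of the present system under $j$. A vector defined on a subset of $\mathcal F$ is padded with $*$, and $j[y]$ denotes $j$ overwritten by the partial assignment $y$.

Learning the graph of such a system is infeasible. Suppose all features are fair coins, except that the last one is biased at a single unknown configuration of the others. Then $2^{\Omega(d)}$ experiments are needed to notice that it has parents at all.

## 5 The Cost of Reversing Concept Drift

We first formalise the task and establish its limits. We then give a procedure that meets these limits, and finally identify cheaper cases.

### 5.1 A Causal Model of the Drift Source

**Definition 2 (Source).** A set $A\subseteq\mathcal F$ is a *source* of the drift if the following hold.

1. At both times $U=(U_A,U')$ with independent parts. The equations in $A$ use only $U_A$, and the others use only $U'$.
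2. The equations outside $A$ and the law of $U'$ are the same at both times.
3. All parents of features in $A$ lie in $A$.

The source is *unconfounded* if its equations use mutually independent parts of $U_A$.

Graphically, a source contains the children of time and is closed under parents and hidden common causes. In the setting of [11], the children of time and their ancestors form an unconfounded source.

Definition 2 yields kernels $K^{i}$ from $\Sigma^A$ to $\Sigma^{\mathcal F\setminus A}$ with

$$Q^j=Q_A^{j_A}\otimes K^{j_{\mathcal F\setminus A}},\qquad P=P_A\otimes K,\tag{1}$$

where $K$ is the kernel when nothing outside $A$ is clamped.

**Definition 3 (Replay).** To *replay* $F\subseteq\mathcal F$ is to clamp $F$ to its values in a random past record. The resulting law and the *residual drift* are

$$R^F=\sum_{y\in\Sigma^F}P_F(y)\,Q^y,\qquad \operatorname{res}(F)=\|P-R^F\|.$$

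The condition $\operatorname{res}(F)=0$ is the two-window form of the drift-reversing property in [11, Definition 5]. By (1), every source satisfies it.

A *run* either draws one record from $P$ or chooses $j$ and draws one sample from $Q^j$. Choices may be adaptive. Given $s\ge1$ and $\varepsilon,\delta\in(0,1)$, a procedure *solves the reversal problem* if the following holds whenever $A$ is a source with $|A|\le s$: with probability at least $1-\delta$, it returns

$$F\subseteq A\quad\text{with}\quad\operatorname{res}(F)\le\varepsilon .$$

Our procedures use replays and one further experiment. To *shake* $W\subseteq\mathcal F$ is to apply a random intervention $I$ whose entries on $W$ are independent and uniform on $\Sigma\cup\{*\}$, and equal to $*$ elsewhere.

A *batch* of accuracy $\alpha$ repeats one experiment $q^{O(s)}\alpha^{-2}\log(d/\delta)$ times. It estimates all marginals on at most $2s$ features to within $\alpha$. For a shake, it also does so conditionally on any values of at most $2s$ entries of $I_W$. Lemmas 2–6 are stated on the event that all batches are accurate.

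### 5.2 First Bounds and Obstacles

Experiments cannot be avoided, even in benign systems.

**Lemma 1.** *There are strictly positive laws $P,Q$ on $\{0,1\}^d$ with the following property. Suppose a procedure sees only $P$ and $Q$. If it achieves $\operatorname{res}(F)<1/4$ with probability $2/3$ for every compatible model with an unconfounded source of size two, then $\mathbb E|F|\ge 2(d-1)/3$.*

With experiments, candidate sets can be compared without estimating any high-dimensional distance.

**Lemma 2 (Validation).** *Given a nonempty list $\mathcal L$ of sets of size at most $s$, one can use $2^s|\mathcal L|+1$ batches to find $F\subseteq A$ with $\operatorname{res}(F)\le\min_{B\in\mathcal L}\operatorname{res}(B)+10s\alpha$.*

Listing all sets solves the problem with about $d^s$ runs. One might hope to do far better by testing many candidates in the same run. However, intervening on the wrong features can hide the effect of intervening on the right ones.

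**Theorem 1.** *Let $q=2$, $s\ge2$, $r=\lfloor s/2\rfloor$ and $n=\lfloor d/2\rfloor\ge r$. Suppose a procedure makes at most $N$ runs. Suppose also that, whenever there is a source of size at most $s$, it returns with probability at least $2/3$ a set $F$ with $|F|\le n/4$ and $\operatorname{res}(F)<1$. Then*

$$N\ge 4^{-r-1}\binom nr .$$

*This holds even if $P$ and $Q$ are known exactly.*

### 5.3 An Optimal Approach

Our main result is that the exponent in Theorem 1 is exact.

**Theorem 2.** *The reversal problem can be solved with*

$$(qs/\varepsilon)^{O(s^2)}\;d^{\lfloor s/2\rfloor}\,\log d\,\log(d/\delta)$$

*runs.*

The procedure has four components. The first shakes all of $\mathcal F$. This may put the rest of the system into a highly unusual state, but by (1) the source responds only to interventions on itself. Let $M_S^j$ be the law of $X_S$ in this experiment, given $I_S=j$.

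**Lemma 3 (Cells).** *One batch yields for every feature $v$ a set $c(v)\ni v$ of size at most $s$, called its cell. For every $a\in A$ we have $c(a)\subseteq A$, and for every intervention $j$,*

$$Q^j\approx_\eta\sum_{y\in\Sigma^{c(a)}}M_{c(a)}^{j_{c(a)}}(y)\,Q^{j[y]},\qquad \eta=14s\alpha.\tag{2}$$

Thus a cell in the source can be clamped to an independent copy of itself almost without effect. The lemma promises nothing of this kind for other cells.

Draw an arc from $v$ to each other member of $c(v)$. Let $\operatorname{cl}(Y)$ be the set reachable from $Y$, including $Y$ itself, and call $Y$ *closed* if $\operatorname{cl}(Y)=Y$. The strongly connected components are called *blocks*. A feature is *single* if it forms a block by itself. By Lemma 3, the source is closed and hence a union of blocks.

The second component finishes the task once we can make the system visit the states that were common in the past. We say that $\nu$ *$(\kappa,\zeta)$-covers* $\mu$ if $\mathbb E_\mu f\le\kappa\,\mathbb E_\nu f+\zeta$ for all $f$ with values in $[0,1]$.

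**Lemma 4 (Certification).** *Given a closed set $G$, $\kappa\ge1$ and $\zeta\ge0$, a procedure using $d+2$ batches returns at most one set, of size at most $s$. If $G\subseteq A$ and $R^G$ $(\kappa,\zeta)$-covers $P$, it returns $F\subseteq A$ with $\operatorname{res}(F)\le411s^3\kappa\alpha+3s\zeta$.*

The third component creates this coverage. It uses the parameters

$$z_\ell=\frac{\varepsilon}{3s}(4s)^{-\ell},\quad \theta=\frac{z_s}{12q},\quad \kappa=2\Big(\frac{q+1}{\theta}\Big)^{s},\quad \alpha=\frac{z_s}{1000\,qs^3\kappa}.\tag{3}$$

**Lemma 5 (Coverage).** *Given a closed set $G_0$, a procedure using $O(sd)$ batches returns at most $s+1$ closed sets. If $G_0\subseteq A$ and all features of $A\setminus G_0$ are single, one of these is a set $G\subseteq A$ such that $R^G$ $(\kappa,z_0/2)$-covers $P$.*

All single features of the source together therefore cost one factor $d$. If only one feature is missing, even that factor can be saved.

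**Lemma 6 (Last feature).** *Given $G$ with $|G|<s$, a procedure using $O(\log d)$ batches returns at most one feature. If $G\subseteq A$, $A\setminus G=\{a\}$ and $\operatorname{res}(G)>20\alpha$, it returns $a$.*

It remains to guess one representative of each non-single block of the source. Every such guess accounts for at least two features, which explains the exponent.

> **Algorithm 1: Drift reversal.** Use the parameters (3) and $r=\lfloor s/2\rfloor$.
>
> 1. Compute the cells (Lemma 3) and set $\mathcal L=\{\emptyset\}$.
> 2. For each $Y$ with $|Y|\le r$ such that $G_0=\operatorname{cl}(Y)$ has size at most $s$:
>    - If $|Y|<r$, apply Lemma 5 to $G_0$. Apply Lemma 4 with $\zeta=z_0/2$ to each resulting set, and add the outputs to $\mathcal L$.
>    - If $|Y|=r$, add $G_0$ to $\mathcal L$. If $|G_0|<s$ and Lemma 6 returns $v$, also add $G_0\cup\{v\}$.
> 3. Return the set selected by Lemma 2.

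### 5.4 Cheaper Cases and Feature Relevance

The hard instances of Theorem 1 combine confounding inside the source with a past that the present no longer visits. Removing either property makes the exponent independent of $s$.

**Theorem 3.**

1. *For unconfounded sources, the reversal problem can be solved with $(qs/\varepsilon)^{O(s^2)}d\log(d/\delta)$ runs.*
2. *If $P\le\kappa Q$ for a known $\kappa$, it can be solved with $q^{O(s)}\kappa^2\varepsilon^{-2}d\log(d/\delta)$ runs, in two rounds of experiments.*
3. *Let $q=s=\kappa=2$ and $n=\lfloor d/2\rfloor$. Even if both assumptions hold and $P,Q$ are known, $n/96$ runs are needed to return, with probability $2/3$, a set $F$ with $|F|\le n/4$ and $\operatorname{res}(F)<1/2$.*

Part 1 covers the models of [11] with discrete features, without their faithfulness assumption.

Both lower bounds rely on exact redundancies between features. If the past data exclude these, feature relevance is enough. Call $v$ *relevant* for the residual drift of $F$ if the ratio $R^F/P$, viewed as a function of $x_A$, depends on $x_v$. This corresponds to strong relevance [8] for telling past records from corrected present ones. The proof below shows that it can be computed without knowing $A$.

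**Theorem 4.** *Suppose $P_S(x)\ge\beta$ for a known $\beta>0$, all $|S|\le2s$ and all $x\in\Sigma^S$. Start from $F=\emptyset$, and alternate between replaying $F$ and adding the features found relevant. This solves the reversal problem in at most $s+1$ rounds and*

$$O\big(s^4\varepsilon^{-2}\beta^{-4}\log(dq/\delta)\big)$$

*runs. On the success event, no feature outside $A$ is ever clamped.*

This gives one answer to the question in [11] about feature relevance. A single analysis can miss features that must be controlled, as Lemma 1 shows. Repeating it after each corrective action finds those that matter.

Finally, the drifting features may have many ancestors. For this case, [11] proposes *conditional interventions*, which draw each controlled feature from a kernel that reads earlier features. Call $A$ a *module* if it satisfies conditions 1 and 2 of Definition 2. Without confounding, the children of time alone form a module.

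**Theorem 5.** *Suppose a topological order is known, runs may apply conditional interventions, and $A$ is a module with $|A\cup\mathrm{pa}(A)|\le m$ for a known $m\ge1$. Then $q^{O(m^2)}\varepsilon^{-2}\log(d/\delta)$ runs suffice to find, with probability $1-\delta$, a conditional intervention on a subset of $A$ whose law is within $\varepsilon$ of $P$. Each controlled feature reads at most $m$ others.*

## 6 Conclusion

Drift with a source of bounded size can be reversed with polynomially many experiments, even in systems whose graph takes exponentially many to learn. The exact exponent is $\lfloor s/2\rfloor$. It drops to one if the source is unconfounded or the distributions overlap, and the cost becomes logarithmic under local positivity.

The bounds are tight in $d$ only. Their constants grow quickly with $s$, and for fixed $s$, $q$ and $\varepsilon$ the computations take time $d^{O(s)}$. Theorems 2 and 3 also use experiments that clamp many features at once, whereas Theorems 4 and 5 do not. Continuous features remain open. So does the question whether sublinear cost is possible when there are no confounders anywhere, since our linear lower bound uses confounding outside the source.

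## References

1. J. Acharya, A. Bhattacharyya, C. Daskalakis, S. Kandasamy. Learning and testing causal models with interventions. NeurIPS, 2018.
2. K. Budhathoki, D. Janzing, P. Blöbaum, H. Ng. Why did the distribution change? AISTATS, 2021.
3. J. Gama, I. Žliobaitė, A. Bifet, M. Pechenizkiy, A. Bouchachia. A survey on concept drift adaptation. ACM Computing Surveys, 2014.
4. F. Hinder, A. Artelt, B. Hammer. Towards non-parametric drift detection via dynamic adapting window independence drift detection (DAWIDD). ICML, 2020.
5. F. Hinder, V. Vaquet, J. Brinkrolf, B. Hammer. Model-based explanations of concept drift. Neurocomputing, 2023.
6. F. Hinder, V. Vaquet, B. Hammer. Feature-based analyses of concept drift. Neurocomputing, 2024.
7. A. Jaber, M. Kocaoglu, K. Shanmugam, E. Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. NeurIPS, 2020.
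8. G. John, R. Kohavi, K. Pfleger. Irrelevant features and the subset selection problem. ICML, 1994.
9. M. Kocaoglu, K. Shanmugam, E. Bareinboim. Experimental design for learning causal graphs with latent variables. NeurIPS, 2017.
10. A. Malek, V. Aglietti, S. Chiappa. Additive causal bandits with unknown graph. arXiv:2306.07858, 2023.
11. D. Komnick, K. Lammers, B. Hammer, V. Vaquet, F. Hinder. Causal explanation of concept drift – a truly actionable approach. arXiv:2507.23389, 2025.
12. B. Mazaheri, J. Zhang, C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.
13. J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.
14. Z. Song, U. Mueller, D. V. Manatakis. Causal intelligence for constraint-aware intervention design to induce state transitions. arXiv:2605.29008, 2026.
15. J. Tian, J. Pearl. A general identification condition for causal effects. AAAI, 2002.
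16. Y. Yang, S. Salehkaleybar, N. Kiyavash. Learning unknown intervention targets in structural causal models from heterogeneous data. arXiv:2312.06091, 2023.
17. J. Zhang, C. Squires, C. Uhler. Matching a desired causal state via shift interventions. NeurIPS, 2021.

## A Proofs

For the upper bounds, fix a source $A$ with $|A|\le s$ and a topological order in which $A$ comes first. The procedures know neither. Hats denote plug-in estimates.

**Accuracy of batches.** Every conditioning event in a batch has probability at least $(q+1)^{-2s}$. A batch estimates $(dq)^{O(s)}$ laws, each with at most $2^{q^{2s}}$ events, and our procedures use at most $(2d)^{O(s)}$ batches. Apply Hoeffding's inequality to each batch, conditionally on the earlier ones. A union bound shows that the stated batch size makes all estimates accurate with probability $1-\delta$. We work on this event.

**Distances.** Total variation does not increase under marginalisation or mixing, and $\|\mu\otimes L-\nu\otimes L\|=\|\mu-\nu\|$.

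If $\mu\le\kappa\nu$ outside a set of $\mu$-mass $\zeta$, then $\nu$ $(\kappa,\zeta)$-covers $\mu$. Covering is preserved by marginalising and by attaching a common kernel. Applying its definition to $f(x)=\|L(\cdot\mid x)-L'(\cdot\mid x)\|$ gives

$$\|\mu\otimes L-\mu\otimes L'\|\le\kappa\,\|\nu\otimes L-\nu\otimes L'\|+\zeta.\tag{4}$$

The following observation replaces assumptions on effect sizes.

**Lemma 7.** *Let $\mathcal C$ be a nonempty family of sets of size at most $s$ such that $B\cap A\in\mathcal C$ whenever $B\in\mathcal C$. Suppose that $\varphi(B\cap A)\le\varphi(B)+e$ and $|\hat\varphi(B)-\varphi(B)|\le e'$ on $\mathcal C$, where $e,e'\ge0$, and let $\lambda>e+2e'$. Then every minimiser $B$ of $\hat\varphi(B)+\lambda|B|$ satisfies $B\subseteq A$ and $\varphi(B)\le\min\varphi+(s+1)\lambda$.*

*Proof of Lemma 7.* If $B\not\subseteq A$, passing to $B\cap A$ raises $\hat\varphi$ by at most $e+2e'$ and lowers the penalty by at least $\lambda$, a contradiction. Comparing with a minimiser of $\varphi$ gives $\varphi(B)\le\min\varphi+2e'+s\lambda$. ∎

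*Proof of Lemma 1.* Let $X_1$ be Bernoulli$(1/4)$ under $P$ and Bernoulli$(3/4)$ under $Q$. At both times, let every other feature be a copy of $X_1$, flipped independently with probability $1/4$.

For each $k\ne1$, both laws factorise along the graph with arcs $k\to1$ and $1\to v$ for $v\notin\{1,k\}$. In this model $\{1,k\}$ is an unconfounded source. Since $k$ is a root, $k\notin F$ implies $\operatorname{res}(F)\ge5/8-3/8=1/4$. The law of $F$ is the same in all these models, so $F$ contains every $k\ne1$ with probability at least $2/3$. ∎

*Proof of Lemma 2.* Let $\mathcal C$ consist of all subsets of members of $\mathcal L$, and put

$$\varphi(B)=\max_{|S|\le s}\|P_S-R^B_S\|\le\operatorname{res}(B).$$

One batch for $P$ and one for each $B$ estimate $\varphi$ to within $2\alpha$. For $D\subseteq A$, equation (1) gives $R^D=R_A^D\otimes K$, so $\varphi(D)=\|P_A-R_A^D\|=\operatorname{res}(D)$. It also gives $R_A^B=R_A^{B\cap A}$, so $\varphi(B\cap A)\le\varphi(B)$. Apply Lemma 7 with $\lambda=5\alpha$. ∎

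*Proof of Theorem 1.* Split the features into $n$ pairs, keeping any leftover feature constant. Choose $r$ *source pairs* uniformly at random. In each other pair, independently choose one member uniformly as its *guard*.

Pair $i$ has its own hidden fair bit $h_i$. A source pair equals $(h_i,h_i)$ in the present and $(h_i,h_i\oplus1)$ in the past. In every other pair, at both times, the guard equals $h_i$ and its partner equals $h_i\oplus e$. Here $e=1$ exactly if all source pairs have unequal entries and every guard equals its hidden bit.

Ordering the features as source pairs, guards, partners shows that the system is acyclic. The source pairs form a source of size $2r\le s$. Under $P$, the pairs are independent and uniform on $\{01,10\}$. Under $Q$, they are independent and uniform on $\{00,11\}$. Neither law depends on the random choices.

Couple the procedure with a copy that experiments on the system in which $e$ is always $0$, using the same random bits. The two agree until the first experiment with $e=1$. The interventions and output of the copy are independent of the choice of source pairs and guards.

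Suppose an intervention of the copy touches $t$ pairs, that is, clamps at least one member of each. For $e=1$, it must touch all source pairs. In each of the other $t-r$ touched pairs, the guard is clamped to the wrong value with probability at least $1/4$, independently. Hence

$$\Pr(e=1)\le\frac{\binom tr}{\binom nr}\Big(\frac34\Big)^{t-r}\le\frac{4^r}{\binom nr},$$

because $\binom tr(1/4)^r(3/4)^{t-r}\le1$.

If $F$ misses a source pair, that pair is equal under $R^F$ and unequal under $P$, so $\operatorname{res}(F)=1$. The copy returns a set of size at most $n/4$ touching all source pairs with probability at most $1/4$. Thus $2/3\le1/4+N4^r/\binom nr$, which implies the claim. ∎

*Proof of Lemma 3.* For $B\subseteq S$ and $j\in(\Sigma\cup\{*\})^S$, define

$$\Delta(B,S,j)=\Big\|M_S^j-\sum_{y\in\Sigma^B}M_B^{j_B}(y)\,M_S^{j[y]}\Big\|.$$

Let $\Delta(B)$ be the maximum over all $j$ and all $S\supseteq B$ with $|S|\le2s$. It is estimated to within $3\alpha$. Let $c(v)$ minimise $\hat\Delta(B)+7\alpha|B|$ over the sets $B\ni v$ of size at most $s$.

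By (1), $M_A^j=Q_A^j$. Let $D\subseteq A$ and let $j$ be an intervention on $\mathcal F$. The laws $Q^j$ and $Q^{j[y]}$, for $y\in\Sigma^D$, have the same kernel in (1). Therefore

$$\Big\|Q^j-\sum_yM_D^{j_D}(y)\,Q^{j[y]}\Big\|=\Delta(D,A,j_A).\tag{5}$$

Averaging over the entries of $j$ outside a set $S\supseteq D$ and marginalising to $S$ shows that $\Delta(D)=\max_j\Delta(D,A,j)$. In particular, $\Delta(A)=0$.

Now let $|B|\le s$, $D=B\cap A$ and $S=A\cup B$. Marginalise both laws in $\Delta(B,S,j)$ to $A$. Then $M_S^j$ becomes $M_A^{j_A}$, and $M_S^{j[y]}$ becomes $M_A^{j_A[y_D]}$. Moreover, $y_D$ has law $M_D^{j_D}$, because interventions outside $A$ do not affect $X_D$. Hence $\Delta(D,A,j_A)\le\Delta(B,S,j)$, and so $\Delta(B\cap A)\le\Delta(B)$.

For $a\in A$, Lemma 7 gives $c(a)\subseteq A$ and $\Delta(c(a))\le7(s+1)\alpha\le\eta$. Equation (5) now gives (2). ∎

We refer to replacing $j$ by the random intervention $j[y]$ in (2) as *freezing* $c(a)$. Freezing preserves entries that are already clamped, and the law of $y$ depends only on $j_{c(a)}$. Successively freezing $k$ cells of features in $A$ changes the law of the system by at most $k\eta$.

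*Proof of Lemma 4.* Write $Z=R^G$.

**Procedure.** For each feature $v$, put

$$Z^{(v)}=\sum_y Z_{G\cup c(v)}(y)\,Q^y.$$

To sample this law, sample from $Z$ and then clamp $G\cup c(v)$ to the observed values in a fresh run. Take one batch each for $P$, $Z$ and every $Z^{(v)}$. Call $v$ *certified* if $\|\hat Z_S-\hat Z_S^{(v)}\|\le2\eta+2\alpha$ for all $|S|\le2s$.

Let $\mathcal C$ be the family of closed sets $F\supseteq G$ that have size at most $s$ and contain only certified features. Define

$$\sigma(F)=\max_{S\supseteq F,\ |S|\le2s}\ \min_L\Big(\|P_S-P_F\otimes L\|+\kappa\|Z_S-Z_F\otimes L\|\Big),$$

where $L$ ranges over kernels from $\Sigma^F$ to $\Sigma^{S\setminus F}$. This is estimated to within $4\kappa\alpha$. If $\mathcal C$ is nonempty, return a minimiser over $\mathcal C$ of $\hat\sigma(F)+\lambda|F|$, with $\lambda=137s^2\kappa\alpha+\zeta$.

Assume now that $G\subseteq A$ and that $Z$ covers $P$. Then $Z=Z_A\otimes K$.

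**Step 1: The source is certified.** For $a\in A$, freezing $c(a)$ gives $Z\approx_\eta\sum_y\nu(y)Q^y$ for some law $\nu$ on $\Sigma^{G\cup c(a)}$. Marginalising gives $\nu\approx_\eta Z_{G\cup c(a)}$, and so $Z\approx_{2\eta}Z^{(a)}$.

Thus $A\in\mathcal C$, and $\mathcal C$ is stable under intersection with $A$. For every certified $v$ and $|S|\le2s$, we have $Z_S\approx_\gamma Z_S^{(v)}$ with $\gamma=32s\alpha\ge2\eta+4\alpha$.

**Step 2: Certified features outside the source add almost no information about it.** Let $F\in\mathcal C$, $D=F\cap A$ and $S=A\cup F$. List $F\setminus A$ in topological order as $v_1,\dots,v_t$, and put $S_k=A\cup\{v_1,\dots,v_k\}$.

Under $Z^{(v_k)}$, the set $B=G\cup c(v_k)\subseteq F$ is clamped to values independent of the noise of that run. The features of $B\setminus S_{k-1}$ come after all of $S_{k-1}$. So $X_{S_{k-1}}$ is a function of the noise and of $X_{B\cap S_{k-1}}$. Consequently

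$$Z_{S_k}^{(v_k)}=Z_{S_{k-1}}^{(v_k)}\otimes N_k$$

for a kernel $N_k$ that reads only $B\cap S_{k-1}\subseteq D\cup\{v_1,\dots,v_{k-1}\}$.

Certification gives $Z_{S_k}\approx_{2\gamma}Z_{S_{k-1}}\otimes N_k$. Composing the $N_k$ yields a kernel $N$ from $\Sigma^D$ to $\Sigma^{F\setminus A}$ with

$$Z_S\approx_{2s\gamma}Z_A\otimes N,\qquad P_S\approx_{2s\gamma\kappa+\zeta}P_A\otimes N.\tag{6}$$

The second relation follows from the first by (4), since $P$ and $Z$ share the kernel $K$.

**Step 3: The output lies in the source.** For a subset of $A$, the maximum defining $\sigma$ is attained at $S=A$. Indeed, a kernel for $A$ can be followed by $K$ and marginalised to any other $S$. In particular, $\sigma(A)=0$.

For $F,D,S$ as in Step 2, let $L$ be optimal for $F$ and $S$. Let $L'$ be $N$ followed by $L$, with the coordinates in $F\setminus A$ summed out. Then

$$\|P_A-P_D\otimes L'\|\le\|P_S-P_F\otimes L\|+\|P_F-P_D\otimes N\|,$$

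and likewise for $Z$. By (6),

$$\sigma(D)\le\sigma(F)+4s\gamma\kappa+\zeta=\sigma(F)+128s^2\kappa\alpha+\zeta .$$

By Lemma 7, the output satisfies $F\subseteq A$ and $\sigma(F)\le(s+1)\lambda$.

**Step 4: Replaying the output reverses the drift.** Let $E(\cdot\mid y)$ be the law of $X_{A\setminus F}$ under $Q^y$, for $y\in\Sigma^F$. Then $R_A^F=P_F\otimes E$.

Starting from $Z$, freeze the cells of all members of $F$. This clamps exactly $F$, since $F$ is closed and contains $G$. As in Step 1, we obtain $Z_A\approx_{2s\eta}Z_F\otimes E$. With $L$ optimal for $F$ and $S=A$, inequality (4) gives

$$\begin{aligned}\operatorname{res}(F)&\le\|P_A-P_F\otimes L\|+\kappa\|Z_F\otimes L-Z_F\otimes E\|+\zeta\\&\le\sigma(F)+2s\eta\kappa+\zeta\le(s+2)\lambda\le3s\lambda .\end{aligned}$$

This is the claimed bound. ∎

*Proof of Lemma 5.* For a single feature $v$, let $m_v(x)$ be the probability of $X_v=x_v$ in the shake of $\mathcal F$, given $I_v=*$ and $I_u=x_u$ for all $u\in c(v)\setminus\{v\}$. This is a kernel for $x_v$. It reads only those members of $c(v)$ that precede $v$, because interventions on later features cannot affect $X_v$.

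**Procedure.** For single $v\notin G_0$, put $\pi_v=\hat P(\hat m_v(X)<2\theta)$. Since $\alpha\le\theta$,

$$P(m_v<\theta)-\alpha\le\pi_v\le P(m_v<3\theta)+\alpha.\tag{7}$$

For each $\ell\in\{0,\dots,s\}$, start with the set $W$ of those $v$ for which $\pi_v>z_\ell$, and repeat the following. Shake $G_0\cup W$. Let $Z$ be the resulting law, and let $Z^{v,i}$ be the law given $I_v=i$. Define

$$\Gamma(v)=\max_{S\supseteq c(v),\ |S|\le2s}\ \frac12\sum_{x\in\Sigma^S}\big|Z_S^{v,*}(x)-m_v(x)\,Z_S^{v,x_v}(x)\big|.$$

Its estimation error is at most $\alpha+q\alpha+q\alpha/2\le2q\alpha$. Delete from $W$ every $v$ with $\hat\Gamma(v)>2qs\eta+2q\alpha$. When nothing is deleted, output $\operatorname{cl}(G_0\cup W)$. Each $\ell$ uses at most $d+1$ batches.

Assume now that $G_0\subseteq A$ and that all features of $A\setminus G_0$ are single.

**Step 1: No source feature is deleted.** Let $a\in A\setminus G_0$ and let $j$ be an intervention with $j_a=*$. Freeze the cells of all members of $c(a)\setminus\{a\}$, obtaining a random intervention $j'$. None of these cells contains $a$, because $a$ is single. The frozen values therefore do not depend on $j_a$. Hence, for every value $\xi$ assigned to $a$,

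$$Q^j\approx_{(s-1)\eta}\mathbb E\,Q^{j'},\qquad Q^{j[\xi]}\approx_{(s-1)\eta}\mathbb E\,Q^{j'[\xi]}.$$

Since $j'$ clamps $c(a)\setminus\{a\}$, freezing $c(a)$ shows that $Q^{j'}$ is within $\eta$ of the law $x\mapsto m_a(x)Q^{j'[x_a]}(x)$. Summing the errors gives

$$\frac12\sum_x\big|Q^j(x)-m_a(x)\,Q^{j[x_a]}(x)\big|\le s\eta+q(s-1)\eta\le2qs\eta.$$

Averaging over $j$ and marginalising gives $\Gamma(a)\le2qs\eta$. So $a$ is never deleted.

**Step 2: One value of $\ell$ gives coverage.** One of the $s+1$ intervals $(z_{\ell+1},z_\ell]$ contains no $\pi_a$ with $a\in A\setminus G_0$. Fix this $\ell$ and put $H=G_0\cup(W\cap A)$. By Step 1, $H$ does not change during the loop.

Call $x\in\Sigma^A$ *typical* if $m_a(x)\ge\theta$ for all $a\in A\setminus H$. By (7) and $\alpha\le z_{s+1}$, the remaining points have $P$-mass at most $s(z_{\ell+1}+\alpha)\le z_\ell/2$.

Let $H\subseteq H'\subseteq A$. The features of $A\setminus H'$ are single. Starting with $H'$ clamped, we can therefore freeze their cells in an order in which $c(a)\setminus\{a\}$ is always clamped already. For typical $x$, this gives

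$$Q_A^{x_{H'}}(x)\ge\prod_{a\in A\setminus H'}m_a(x)-s\eta\ge\theta^s/2,$$

where we used $s\eta\le1/\kappa\le\theta^s/2$. It follows that

$$Z_A(x)\ge(q+1)^{-s}\,\theta^s/2=1/\kappa,\qquad R_A^{H'}(x)\ge P_{H'}(x_{H'})\,\theta^s/2\ge P_A(x)/\kappa.$$

Hence both $Z_A$ and $R_A^{H'}$ $(\kappa,z_\ell/2)$-cover $P_A$.

**Step 3: At termination, $W\subseteq A$.** Suppose not, and let $b$ be the earliest feature of $W\setminus A$. As $b$ was not deleted, $\Gamma(b)\le2qs\eta+4q\alpha\le32qs^2\alpha$.

Take $S=A\cup c(b)$, and let $S'\supseteq A$ consist of the members of $S$ that precede $b$. The law of $X_{S'}$ does not depend on $I_b$. Summing out the coordinates after $b$ therefore gives

$$\|Z^{b,*}_{S'\cup\{b\}}-Z_{S'}\otimes m_b\|\le32qs^2\alpha.$$

No predecessor of $b$ outside $A$ is shaken. So, given $X_A$ and $I_b=*$, the features in $S'\cup\{b\}$ follow the kernel $K$, as they do under $P$. By Step 2 and (4),

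$$\|P_{S'\cup\{b\}}-P_{S'}\otimes m_b\|\le32qs^2\kappa\alpha+z_\ell/2.$$

Under $P_{S'}\otimes m_b$, the event $m_b<3\theta$ has probability at most $3q\theta=z_s/4$. By (7) and (3),

$$\pi_b\le\alpha+z_s/4+32qs^2\kappa\alpha+z_\ell/2<z_\ell,$$

which contradicts $b\in W$.

The output for this $\ell$ is thus $G=\operatorname{cl}(H)\subseteq A$. Apply Step 2 with $H'=G$ and attach $K$. ∎

*Proof of Lemma 6.* Start with

$$W=\{v\notin G:\ \|\hat P_{G\cup\{v\}}-\hat R^G_{G\cup\{v\}}\|>10\alpha\}.$$

While $|W|\ge2$, shake $G\cup W$. For distinct $u,v\in W$, consider the estimated law of $X_v$ given $I_G=y$, $I_v=*$ and $I_u=\xi$. Say that $u$ *moves* $v$ if, for some $y\in\Sigma^G$, two values $\xi\in\Sigma$ give laws more than $4\alpha$ apart.

Keep $u$ in $W$ exactly if nothing moves $u$ and some $v$ is moved by $u$ alone. Distinct kept features have distinct such witnesses $v$, and no witness is kept. So each round at least halves $W$. When $|W|\le1$, return its element, if there is one.

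Under the hypotheses, $\|P_A-R_A^G\|>20\alpha$, so initially $a\in W$. Let $v\in W\setminus\{a\}$. The laws $P_{G\cup\{v\}}$ and $R^G_{G\cup\{v\}}$ are more than $8\alpha$ apart and have the same $G$-marginal. Given $X_G=y$, both laws of $X_v$ are mixtures over $\xi$ of $K_v(\cdot\mid y,\xi)$, the $v$-marginal of $K$ at $X_G=y$, $X_a=\xi$. Thus, for some $y$, two of these components are more than $8\alpha$ apart.

In any round, let $b$ be the earliest feature of $W\setminus\{a\}$. No predecessor of $b$ outside $A$ is shaken. So $a$ moves $b$, with estimated distance above $6\alpha$. The other members of $W$ come after $b$, so their estimated effect on it is at most $2\alpha$. For the same reason, nothing moves $a$. Hence $a$ is kept in every round. ∎

*Proof of Theorem 2.* Let $Y$ contain one representative of each non-single block of $A$. Then $|Y|\le r$, the set $G_0=\operatorname{cl}(Y)$ lies in $A$, and all features of $A\setminus G_0$ are single.

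If $|Y|<r$, Lemmas 5 and 4 put a set into $\mathcal L$ whose residual is at most

$$411s^3\kappa\alpha+3sz_0/2\le\varepsilon/12+\varepsilon/2.$$

If $|Y|=r$, then $|A\setminus G_0|\le s-2r\le1$. Either $\operatorname{res}(G_0)\le20\alpha$, or Lemma 6 puts $A$ itself into $\mathcal L$. In all cases, Lemma 2 returns $F\subseteq A$ with $\operatorname{res}(F)\le\varepsilon$.

There are at most $rd^{r-1}$ sets $Y$ with $|Y|<r$, each costing $O(sd)$ batches. There are at most $d^r$ sets with $|Y|=r$, each costing $O(\log d)$ batches. Validation costs $O(2^ss^2d^r)$ batches. Since $1/\alpha=(qs/\varepsilon)^{O(s^2)}$, the bound follows. ∎

*Proof of Theorem 3.*

1. Let $a\in A$, and let $A'$ be the initial segment of $A$ ending in $a$. As $A$ is unconfounded, the factorisation of $Q^j$ in (1) holds with $A'$ in place of $A$. The proof of Lemma 3 uses no other property of the source, so $c(a)\subseteq A'$. Hence all features of $A$ are single. Apply Lemma 5 with $G_0=\emptyset$, then Lemmas 4 and 2, as above. This takes $O(sd+s2^s)$ batches.

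2. The law $R^\emptyset=Q$ $(\kappa,0)$-covers $P$. Apply Lemmas 3 and 4 with $G=\emptyset$ and $\alpha=\varepsilon/(411s^3\kappa)$. The first round consists of the shake and all samples from $P$ and $Q$. The second consists of the clamped runs for the laws $Z^{(v)}$.

3. Use pairs, guards and hidden bits as in Theorem 1, with one source pair. Its entries are independent fair bits in the present. In the past, the second entry copies the first. Let $z$ be their parity. In every other pair, the guard equals $h_i$. Its partner equals $h_i\oplus z$ if all guards equal their hidden bits, and is a fresh fair bit otherwise.

   Under $Q$, all pairs share a fair parity and are otherwise independent and uniform. The law $P$ is $Q$ conditioned on parity zero. Thus $P\le2Q$, the source is unconfounded, and neither law depends on the random choices. If $F$ misses the source pair, then $\operatorname{res}(F)\ge1/2$.

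   We simulate the experiments while exposing the random choices gradually. To *open* a pair is to reveal whether it is the source pair and, if not, which member is its guard. In a run, go through the touched pairs, opening each one that is not yet open. If the source pair is opened, end the whole simulation. For each clamped guard, draw its hidden bit, and stop going through the pairs at the first mismatch.

   After a mismatch, all unclamped features are independent fair bits. If there is no mismatch, the source pair is untouched. Then $z$ is fair, the untouched pairs are independent and uniform with parity $z$, and the touched pairs are open and can be simulated directly. In both cases, the outcome does not depend on the choices for unopened pairs. These therefore remain uniformly distributed.

   Each newly opened pair ends the search of that run with probability at least $1/4$. So $N$ runs open at most $4N$ pairs in expectation. At the end, if $|F|\le n/4$, also open the pairs touched by $F$. Success requires that the source pair has been opened. It is among the first $n/2$ opened pairs with probability at most $1/2$. By Markov's inequality, the runs open at least $n/4$ pairs with probability at most $16N/n$. Hence $2/3\le1/2+16N/n$, that is, $N\ge n/96$. ∎

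*Proof of Theorem 4.* Suppose inductively that $F\subseteq A$. Put $\rho_S=R_S^F/P_S$ for $|S|\le2s$. By (1), $\rho_S=\rho_A$ whenever $S\supseteq A$.

Let $\operatorname{osc}_v(f)$ be the largest change in $f$ caused by altering $x_v$ alone. Define

$$\operatorname{rel}(v)=\min_{|B|\le s}\ \max_{S\supseteq B,\ |S|\le2s}\operatorname{osc}_v(\rho_S).$$

The choice $B=A$ gives $\operatorname{rel}(v)\le\operatorname{osc}_v(\rho_A)$. For any $B$, the choice $S=A\cup B$ gives the reverse inequality. So $\operatorname{rel}(v)=\operatorname{osc}_v(\rho_A)$, which is zero outside $A$.

Estimate all probabilities $P_S(x)$ and $R_S^F(x)$ to within $\alpha=\varepsilon\beta^2/(8s)$. By Hoeffding's inequality, $O(s\alpha^{-2}\log(dq/\delta))$ runs per round suffice. Since $\rho_S\le1/\beta$,

$$|\hat\rho_S-\rho_S|\le\frac{\alpha(1+1/\beta)}{\beta/2}\le\frac{4\alpha}{\beta^2}.$$

Thus $\operatorname{rel}(v)$ is estimated to within $\varepsilon/s$. Add every $v\notin F$ whose estimate exceeds $\varepsilon/s$. All such features lie in $A$, so one of the first $s+1$ rounds adds nothing, and we stop.

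At that point, $\operatorname{osc}_v(\rho_A)\le2\varepsilon/s$ for all $v\in A\setminus F$. Hence $\rho_A$ varies by at most $2\varepsilon$ when $x_F$ is fixed. As $R^F$ and $P$ have the same $F$-marginal, $\mathbb E_P[\rho_A\mid X_F]=1$. Therefore $\operatorname{res}(F)=\frac12\mathbb E_P|\rho_A-1|\le\varepsilon$. ∎

*Proof of Theorem 5.* Here $A$ is a module. Number the features $1,\dots,d$ in the known order, and put $J=A\cup\mathrm{pa}(A)$ and $\alpha=\varepsilon/(8m)$. For $P$ and for each intervention tried, estimate all marginals on at most $(m+1)^2$ features to within $\alpha$.

By independence of $U_A$ and $U'$, the law of the first $v$ features factorises as

$$P_{\le v}(x)=p_v(x)\,k_v(x).$$

Here $p_v(x)$ is the probability that $x$ satisfies the past equations of the features up to $v$ that lie in $A$. The factor $k_v(x)$ is the same probability for those outside $A$. The factor $p_v$ depends only on $x_J$. For $v\in A$, the conditional law of $X_v$ given its predecessors is $p_v/p_{v-1}$, so it reads only $J$.

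For each $v$, choose a set $B$ of at most $m$ predecessors and a kernel $L_v$ reading $B$ so as to minimise

$$\max_S\|\hat P_{S\cup\{v\}}-\hat P_S\otimes L_v\|.$$

The maximum is over sets $S\supseteq B$ of at most $2m$ predecessors. For $v\in A$, the true conditional attains at most $2\alpha$. The minimiser therefore has true value at most $4\alpha$. Taking $S$ to contain all predecessors in $J$ gives

$$\|P_{\le v}-P_{\le v-1}\otimes L_v\|\le4\alpha\qquad(v\in A).\tag{8}$$

Suppose $F\subseteq A$, and let $Z$ be the present law when each $f\in F$ is drawn from $L_f$. Then $Z_{\le v}=p'_v\,k_v$ with the same factor $k_v$. The factor $p'_v$ depends only on $J$ and on the features read by the $L_f$, at most $m+m^2$ features in total.

The event $\{p_v>p'_v\}$ attains the distance $\tau(v)=\|P_{\le v}-Z_{\le v}\|$. So $\tau(v)$ is the largest distance between marginals on at most $m+m^2$ of the first $v$ features. It is thus estimated to within $2\alpha$.

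Put $\tau(0)=0$ and consider the increments $\tau(v)-\tau(v-1)$. For $v\notin A$, the increment is zero, because $p_v=p_{v-1}$, $p'_v=p'_{v-1}$ and $\sum_{x_v}k_v=k_{v-1}$. For $v\in F$, it is at most $4\alpha$ by (8).

Start from $F=\emptyset$. In each round, add every $v\notin F$ whose estimated increment exceeds $4\alpha$. Such features lie in $A$, so the process stops within $m+1$ rounds. At that point every increment is at most $8\alpha$, and at most $m$ of them are nonzero. Hence $\|P-Z\|=\tau(d)\le8m\alpha=\varepsilon$. Each round uses $q^{O(m^2)}\alpha^{-2}\log(d/\delta)$ runs. ∎
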